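# Thick-Tailed Shocks Replace Signal Diversity in Social Learning about a Changing State

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents in a network track a stationary AR(1) state using normal private signals and their neighbors' past estimates. Dasaratha, Golub and Hak showed that when shocks to the state are normal, identical signal precisions can block information aggregation however many neighbors each agent has. We ask whether this obstruction survives other shocks. We keep signals identical, and assume that shocks have a density and finite variance and that everyone observes someone. First, if the log density of shocks is Lipschitz with a limiting slope in one tail, then any agent with enough neighbors does nearly as well as if she knew yesterday's state, in every equilibrium on every network. Second, under regular power tails of index above five, her shortfall is at most of order one over the network's minimum degree, and this order is optimal. Both results apply after an arbitrarily small Student $t$ contamination of normal shocks. Third, on large complete networks with one-period memory, the normal is the only infinitely divisible shock distribution under which some equilibria fail to aggregate.

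## 1 Introduction

Consider forecasters who follow a market and read one another's forecasts. Each forecast blends fresh private information with an inherited view of where the market stood. A reader would like to recover the fresh part. But the inherited views are correlated, so averaging many forecasts does not remove them.

Dasaratha, Golub and Hak (2018, 2023), henceforth DGH, identify a remedy. Forecasters with different signal precisions put different weights on the inherited view, and contrasting them cancels it. DGH prove that with such *signal diversity*, large stochastic block networks have, with high probability, an equilibrium that aggregates information well. They also prove that without diversity aggregation can fail, even on the complete network. Their model is Gaussian. They suggest that the benefit of diversity extends to other distributions (2018, Section 7.3). Our question is the converse: does the *need* for diversity extend?

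For a broad class of distributions, it does not. We keep DGH's least favorable signal structure, in which everyone has the same normal noise. The one substantive change is to the distribution of the innovations to the state. There are three findings.

1. Suppose innovations have a thick tail, in a sense that includes the Student $t$, Laplace and logistic distributions. Then an agent with many neighbors nearly attains DGH's benchmark of knowing yesterday's state. This holds in every equilibrium, on every network in which each node observes someone, even if her neighbors are poorly informed (Theorem 1).

2. Suppose innovations have regular power tails, such as those of a Student $t$ with more than four degrees of freedom. If every node has at least $d$ neighbors, everyone is within $C/d$ of the benchmark in every equilibrium. No rules of behavior bring an agent with $d$ neighbors closer than $c/d$ (Theorem 2).

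3. On large complete networks, every equilibrium aggregates provided the innovations are not too thin-tailed (Theorem 3). With one-period memory this gives a characterization among infinitely divisible innovations: aggregation can fail only under normality (Corollary 2).

The force behind these results is simple. With normal innovations, an agent gives her signal the same weight however surprising it is. All actions then carry the same multiple of the inherited view. With thick tails, an agent who sees a surprising signal concludes that the state has jumped, and her action nearly ceases to depend on what she inherited. In a large neighborhood some agents receive surprising signals by chance. Their actions reveal the state, up to a known offset.

**Technical contributions.** Without normality, strategies are nonlinear and beliefs are infinite-dimensional, so DGH's covariance map is unavailable. We instead construct estimators that work against all equilibrium behavior. For the sharp rate, the main observation is that small errors in neighbors' beliefs act, to first order, like a single common error. That error can be estimated from the shape of the distribution of actions. Errors are therefore *squared* as they pass from one generation to the next, whatever the network.

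**Outline.** Sections 2 and 3 present the model and equilibrium. Section 4 contains the main results, and Section 5 considers anti-imitation. Section 6 discusses earlier work and Section 7 the limits of the analysis. Proofs not given in the text are in the appendices. Numbered results of DGH refer to the 2018 version.

## 2 Model

### 2.1 Description

**State of the world.** Time is $t\in\mathbb Z$. The state is the stationary solution of
$$\theta_t=\rho\theta_{t-1}+\nu_t,\qquad 0<|\rho|<1.$$
The innovations $\nu_t$ are i.i.d., with a density $g$ and finite variance.

**Information and observations.** There is a finite set $N$ of nodes. Node $i$ has a nonempty neighborhood $N_i\subseteq N$, of size $d_i$. Links may be directed, and a node may observe itself. In the *complete network*, $N_i=N$ for all $i$.

Agent $(i,t)$ sees her neighbors' actions over the last $m\ge1$ periods. Call this social information $\mathcal I_{i,t}$. She also sees a signal $s_{i,t}=\theta_t+\eta_{i,t}$. All signal errors are normal with mean zero and the same variance, which we set to one by choice of units.

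Let $\mathcal F_t$ be generated by all shocks and actions through date $t$. The shocks $\nu_t$ and $(\eta_{i,t})_{i\in N}$ are independent of each other and of $\mathcal F_{t-1}$.

**Preferences and best responses.** Each agent minimizes $\mathbb E(a_{i,t}-\theta_t)^2$. An *equilibrium* is a joint process of shocks and actions, as above, in which
$$a_{i,t}=\mathbb E[\theta_t\mid s_{i,t},\mathcal I_{i,t}]\quad\text{for all } i,t.$$
It is *stationary* if its law is invariant to shifts of time.

### 2.2 Interpretation

Apart from the law of $\nu_t$, this is DGH's model with identical signals. We give agents the stationary prior, which DGH mention as an alternative to their improper prior.

Our equilibrium notion is more permissive than theirs. It does not require linearity or stationarity, or that the shocks determine the actions uniquely. This strengthens statements about every equilibrium. The existence result below is for this notion.

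## 3 Equilibrium

### 3.1 Best responses

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Let $q=g*\varphi$ be the density of $\nu_t+\eta_{i,t}$. For a probability measure $\lambda$ on $\mathbb R$, put
$$q_\lambda=q*\lambda,\qquad u_\lambda=-q_\lambda'/q_\lambda,\qquad u=-q'/q.$$

Let $\mu_{i,t}$ be the conditional law of $\theta_{t-1}$ given $\mathcal I_{i,t}$. Define the agent's *inherited error* $\lambda_{i,t}$ as the law of $\rho(y-\theta_{t-1})$ when $y$ is drawn from $\mu_{i,t}$. It is an $\mathcal F_{t-1}$-measurable random measure. It is the point mass at zero when she knows yesterday's state.

**Lemma 1.** *In any equilibrium,*
$$a_{i,t}=\theta_t+\eta_{i,t}-u_{\lambda_{i,t}}(\nu_t+\eta_{i,t}).\tag{1}$$
*For every $\lambda$, the map $x\mapsto x-u_\lambda(x)$ has a strictly positive derivative.*

*Proof.* We use Tweedie's formula (see Efron, 2011). If $s=\theta+\eta$ has density $p$, with $\eta$ standard normal and independent of $\theta$, then $\mathbb E[\theta\mid s]=s+p'(s)/p(s)$. The derivative of this expression is $\operatorname{Var}(\theta\mid s)$. Given $\mathcal I_{i,t}$, the signal has density
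$$p(s)=\int q(s-\rho y)\,\mu_{i,t}(dy)=q_{\lambda_{i,t}}(s-\rho\theta_{t-1}).$$
This gives (1). The second claim is the same formula for the nondegenerate prior $g*\lambda$. ∎

Let $F_{\theta,\nu,\lambda}$ be the distribution function of $\theta+\eta-u_\lambda(\nu+\eta)$, where $\eta$ is standard normal. We drop $\lambda$ when it is the point mass at zero. By Lemma 1,
$$F_{\theta,\nu,\lambda}\big(\theta+z-u_\lambda(\nu+z)\big)=\Phi(z)\quad\text{for all }z.\tag{2}$$
Given $\mathcal F_{t-1}$ and $\nu_t$, the date-$t$ actions are independent, and $a_{j,t}$ has distribution $F_{\theta_t,\nu_t,\lambda_{j,t}}$.

### 3.2 Equilibrium existence

**Proposition 1.** *If $m=1$, a stationary equilibrium exists on every network.*

The proof finds a fixed point in the space of distributions over belief profiles. The case $m=1$ is the one in which DGH prove their negative results for identical signals. Our three theorems apply to any equilibrium, for any $m$.

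## 4 Conditions for fast information aggregation

Following DGH, we compare each agent with one who knows yesterday's state. Such an agent would play
$$a^*_{i,t}=\mathbb E[\theta_t\mid s_{i,t},\mathcal F_{t-1}]=s_{i,t}-u(s_{i,t}-\rho\theta_{t-1}).$$

**Definition 1.** The *aggregation gap* of agent $(i,t)$ is
$$\Gamma_{i,t}=\mathbb E(a_{i,t}-\theta_t)^2-\mathbb E(a^*_{i,t}-\theta_t)^2=\mathbb E(a_{i,t}-a^*_{i,t})^2 .$$

DGH's $\varepsilon$-perfect aggregation benchmark requires each gap to be at most $\varepsilon$ times the benchmark loss. With normal innovations and $m=1$, their Propositions 2 and 3 exhibit equilibria that miss this benchmark on arbitrarily large complete and Erdős–Rényi networks.

### 4.1 Thick tails

**Definition 2.** The density $g$ has a *thick tail* if it is positive, $\log g$ is Lipschitz, and $(\log g)'(x)$ has a limit $-\alpha$ as $x\to+\infty$.

The Student $t$ has $\alpha=0$, while the Laplace and logistic have $\alpha>0$. The class is closed under mixing with a normal density, however large the normal weight below one. By symmetry, the left tail would serve equally well.

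**Theorem 1.** *Suppose $g$ has a thick tail. For every $\varepsilon>0$ there is $k$, depending only on $g$ and $\varepsilon$, such that in every equilibrium on every network, $\Gamma_{i,t}\le\varepsilon$ whenever $d_i\ge k$.*

Only the agent's own degree needs to be large.

*Outline of argument.* For large $x$, the correction $u_\lambda(x)$ in (1) is close to $\alpha$ unless $\lambda$ is very spread out. Fix a large $z$. By (2), the $\Phi(z)$-quantile of a typical neighbor's action is then close to $\theta_t+z-\alpha$. An observer can take that sample quantile and subtract $z-\alpha$.

The difficulty is that she is looking at a small fraction of her neighbors, who might all be there because of large inherited errors. However, observing even one Bayesian neighbor makes an inherited error sub-Gaussian. Such errors are too rare to move the quantile.

### 4.2 The rate of aggregation

An extreme quantile uses few observations, and the argument above gives no useful rate. Under a regularity condition, equilibrium agents do much better.

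**Definition 3.** The density $g$ has *power tails of index $\kappa$* if it is positive, three times continuously differentiable, and
$$\lim_{|x|\to\infty}\frac{x^\ell g^{(\ell)}(x)}{g(x)}=(-1)^\ell\kappa(\kappa+1)\cdots(\kappa+\ell-1),\qquad \ell=1,2,3.$$

Such a density has a thick tail with $\alpha=0$. If $\kappa>5$, it has a finite fourth moment.

**Theorem 2.** *Suppose $g$ has power tails of index $\kappa>5$. There are constants $c,C>0$, depending only on $g$ and $\rho$, such that in every equilibrium on every network,*
$$\frac{c}{d_i}\;\le\;\Gamma_{i,t}\;\le\;\frac{C}{\min_j d_j}\qquad\text{for all } i,t.$$
*The lower bound holds whatever rules the agents use.*

When degrees are comparable, every equilibrium is thus within a constant factor of the smallest gap that a planner choosing all the rules could achieve.

*Outline of argument.* Suppose neighbors' inherited errors are of size $\epsilon$. Up to an error of order $\epsilon^2$, the distribution of their actions is $F_{\theta_t,\nu_t-\bar w}$, where $\bar w$ is their average inherited error. This is a two-parameter family, and $\theta_t$ can be recovered from it stably. The observer's error is therefore of order $d^{-1/2}+\epsilon^2$.

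This recursion could also have a fixed point at which errors are large. A quantile estimator rules that out in every equilibrium.

A Student $t$ with $r$ degrees of freedom has $\kappa=r+1$. Mixing with a normal density does not affect the limits in Definition 3. Hence:

**Corollary 1.** *Let $g$ be a mixture of a normal density and a Student $t$ density with more than four degrees of freedom, with any positive weight on the latter. Then all gaps are at most $C/\min_jd_j$ in every equilibrium on every network. The constant depends on the mixture.*

### 4.3 Symmetric neighbors

DGH's sharpest negative result concerns networks in which an agent's neighbors all have the same neighborhood. There we need no regularity of the tails.

**Theorem 3.** *Suppose $\mathbb E\exp(c|\nu_t|^{3/2})=\infty$ for every $c>0$. For every $\varepsilon>0$ there is $k$, depending only on $g$, $\rho$ and $\varepsilon$, such that in every equilibrium on every network, $\Gamma_{i,t}\le\varepsilon$ whenever $i$ observes $k$ nodes that have the same neighborhood.*

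*Outline of argument.* These neighbors share one prior. A change in the state can be disguised only by an exponential tilt of that prior. The tilt also applies to the innovation distribution, and alters its tails by more than a sub-Gaussian inherited error can offset.

If the state is a Lévy-driven Ornstein–Uhlenbeck process observed at discrete dates, its innovations are infinitely divisible. In that class we obtain a characterization.

**Corollary 2.** *Let $m=1$ and let $g$ be infinitely divisible. The supremum of the gaps over all equilibria on the complete network with $n$ nodes tends to zero as $n\to\infty$ if and only if $g$ is not normal.*

The failure under normality is DGH's result. We recheck it in Appendix D for the stationary prior.

## 5 Aggregation without anti-imitation

In DGH's Gaussian model on undirected networks, equilibria with positive weights miss the benchmark (their Proposition 5). An agent must subtract some actions from others. Thick tails remove this need.

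**Corollary 3.** *Suppose $\rho>0$ and $g$ is log-concave with a thick tail. For every $\varepsilon>0$ and all large $d_i$, agent $(i,t)$ has a rule that is nondecreasing in every observed action and has gap at most $\varepsilon$ against every equilibrium. The rule depends on the network only through $d_i$.*

*Proof.* The estimator $T$ in the proof of Theorem 1 is an order statistic minus a constant. The rule $s_{i,t}-u(s_{i,t}-\rho T)$ has gap at most $\varepsilon$, by the proof of Lemma 3 with $\tilde u=u$. Convolution preserves log-concavity, so $u$ is nondecreasing. The rule is therefore nondecreasing in $T$. ∎

We do not claim that exact best responses are monotone.

## 6 Related literature

### 6.1 Models with evolving states

The closest work is DGH, whose model, benchmark and notion of confounding we use. Their positive theorem constructs one good equilibrium, with errors of order $1/n$, on random networks with diverse signals. Theorem 2 obtains the corresponding rate under power tails, with identical signals, for all equilibria and all networks.

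Frongillo, Schoenebeck and Tamuz (2011) earlier studied linear learning about a random walk, including best responses on the complete network. Huo and Pedroni (2023) study confounding in a linear model where agents learn from past aggregate outcomes. Lévy, Pęski and Vieille (2024) analyze steady states with a changing binary state and sampled actions.

### 6.2 Tails and learning

The behavior of one Bayesian facing a conflict between prior and data is classical. Dawid (1973) and O'Hagan (1979) show that the thicker-tailed source gets discounted. Pericchi and Smith (1992) study posterior means under Laplace and Student $t$ priors. Morris and Yildiz (2019) use the attribution of large signals to fat-tailed common shocks to explain equilibrium shifts in coordination games. We borrow this single-agent effect. Our contribution is its consequence for aggregation when priors are endogenous and differ across a network.

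Extreme signals also drive learning about a fixed state in Smith and Sørensen (2000) and Kartik, Lee, Liu and Rappoport (2024). Their conditions concern signals and preferences. We hold both fixed and vary only the law of motion of the state.

Our statistical tools are standard: minimum distance estimation (Wolfowitz, 1957) and, for the lower bound, the van Trees argument (Gill and Levit, 1995).

## 7 Discussion and extensions

### 7.1 What is special about normality

Suppose all neighbors know yesterday's state. By (2), two different states can generate the same distribution of actions exactly when
$$u(x+D)-u(x)=\Delta\quad\text{for all }x$$
for some nonzero $D$ and $\Delta$. This says that $u$ is a nonzero linear function plus a periodic one. Since $q$ is integrable, it is equivalent to $q$ being a normal density times a periodic function.

This suggests that most thin-tailed, non-normal innovations also permit aggregation. We have not proved that. The calculation shows only that well-informed neighbors reveal the state, and does not exclude equilibria in which they are poorly informed.

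### 7.2 Scope

The results fix $g$ and let degrees grow. When $g$ is nearly normal the required degrees may be very large, and DGH's analysis may remain the better guide at moderate sizes. We also leave open existence for $m>1$, and whether the exactly normal model has nonlinear equilibria that aggregate.

## A Preliminaries

Constants $c,C>0$ may change from line to line. They never depend on the network, the memory, the agent or the equilibrium. The norm $\|\cdot\|$ is the sup norm, and $\langle x\rangle=1+|x|$, so that $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$. Write $\bar\lambda_{i,t}=\mathbb E\lambda_{i,t}$ for the mean measure.

**Lemma 2.** *Let $T$ be any $\mathcal I_{i,t}$-measurable estimate of $\theta_{t-1}$. In any equilibrium:*

(i) $\bar\lambda_{i,t}(|w|>2\delta)\le2\,\mathbb P(|T-\theta_{t-1}|>\delta)$ *for all $\delta>0$;*

(ii) $\int w^2\,d\bar\lambda_{i,t}\le2\,\mathbb E(T-\theta_{t-1})^2$;

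(iii) $\int e^{w^2/64}\,d\bar\lambda_{i,t}\le\sqrt2$.

*Proof.* Draw $y$ from $\mu_{i,t}$, conditionally independently of $\theta_{t-1}$ given $\mathcal I_{i,t}$. Then $\bar\lambda_{i,t}$ is the law of $\rho(y-\theta_{t-1})$, and $y-T$ has the same law as $\theta_{t-1}-T$. This gives (i). Part (ii) follows from $\mathbb E(y-\theta_{t-1})^2=2\,\mathbb E\operatorname{Var}(\theta_{t-1}\mid\mathcal I_{i,t})$.

For (iii), take $T=a_{j,t-1}$ for some $j\in N_i$. Then $T-\theta_{t-1}$ equals $\eta=\eta_{j,t-1}$ minus its conditional expectation given that agent's information. For even convex $\psi$, convexity and Jensen's inequality give
$$\mathbb E\psi(y-\theta_{t-1})\le\mathbb E\psi\big(2(T-\theta_{t-1})\big)\le\mathbb E\psi(4\eta).$$
Take $\psi(w)=e^{w^2/64}$ and note that $\mathbb Ee^{\eta^2/4}=\sqrt2$. ∎

By (iii) and Cauchy–Schwarz, any $f\ge0$ of at most exponential growth satisfies
$$\int_S f\,d\bar\lambda_{i,t}\le C_f\,\bar\lambda_{i,t}(S)^{1/2}\quad\text{for all Borel }S.\tag{3}$$

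**Lemma 3.** *For each $\varepsilon>0$ there is $\delta>0$ such that $\Gamma_{i,t}\le\varepsilon$ whenever some $\mathcal I_{i,t}$-measurable $T$ has $\mathbb P(|T-\theta_{t-1}|>\delta)\le\delta$. If $u$ is Lipschitz, then also $\Gamma_{i,t}\le\|u'\|^2\,\mathbb E(T-\theta_{t-1})^2$.*

*Proof.* For any function $\tilde u$, the agent could play $s_{i,t}-\tilde u(s_{i,t}-\rho T)$. Hence
$$\Gamma_{i,t}^{1/2}\le\|u-\tilde u\|_{L^2(q)}+\big\|\tilde u(s_{i,t}-\rho\theta_{t-1})-\tilde u(s_{i,t}-\rho T)\big\|_{L^2}.$$
We have $u\in L^2(q)$, because $u(\nu+\eta)=\mathbb E[\eta\mid\nu+\eta]$. For the first claim, choose $\tilde u$ bounded, Lipschitz and close to $u$ in $L^2(q)$. For the second, take $\tilde u=u$. ∎

**Notation for samples.** From now on, agent $(i,t+1)$ estimates $\theta=\theta_t$ from the date-$t$ actions of $k$ of her neighbors. Write $\nu=\nu_t$, $\lambda_j=\lambda_{j,t}$ and $F_j=F_{\theta,\nu,\lambda_j}$. Let $\bar a$, $\bar\eta$ and $\bar F$ be averages over these neighbors.

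Let $\hat F$ be the empirical distribution function of their actions. Its $p$-quantile is $\inf\{a:\hat F(a)\ge p\}$. Put $\xi=\|\hat F-\bar F\|$. Then
$$\mathbb E[\xi^r\mid\mathcal F_{t-1},\nu]\le Ck^{-r/2},\qquad r=2,4.\tag{4}$$
Indeed, the actions are conditionally independent. Symmetrization bounds the left side by $(2/k)^r\,\mathbb E\max_{\ell\le k}|S_\ell|^r$, where $S_\ell$ is a simple random walk. Doob's inequality gives (4).

## B Proof of Theorem 1

Let $L$ be a Lipschitz constant for $\log g$, so $0\le\alpha\le L$. Convolution preserves the inequality $g(x-w)\le e^{L|w|}g(x)$. Therefore
$$e^{-L|w|}\le \frac{q(x-w)}{q(x)}\le e^{L|w|},\qquad \|u_\lambda\|\le L\ \text{ for all }\lambda.$$
Also $cg\le q$ and $|q''|\le Cg$, so $u'=u^2-q''/q$ is bounded.

The value $u(x)$ is an average of $-(\log g)'(x-y)$ with weights $\varphi(y)g(x-y)/q(x)\le C\varphi(y)e^{L|y|}$. Dominated convergence gives $u(x)\to\alpha$ as $x\to+\infty$.

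We will use Chebyshev's association inequality: $\int f_1\,d\lambda\int f_2\,d\lambda\le\int f_1f_2\,d\lambda$ when $f_1,f_2$ are nonnegative nondecreasing functions of $|w|$.

**Lemma 4.** *Let $W_R(\lambda)=\int_{|w|>R}e^{2L|w|}\,d\lambda$. For all $x$, $R$ and $\lambda$,*
$$|u_\lambda(x)-\alpha|\le\sup_{|w|\le R}|u(x-w)-\alpha|+2L\,W_R(\lambda).$$

*Proof.* The value $u_\lambda(x)$ is the mean of $u(x-w)$ under the probability measure proportional to $q(x-w)\lambda(dw)$. By Jensen's and Chebyshev's inequalities, this measure gives $\{|w|>R\}$ mass at most
$$\frac{\int_{|w|>R}e^{L|w|}d\lambda}{\int e^{-L|w|}d\lambda}\le\int_{|w|>R}e^{L|w|}d\lambda\int e^{L|w|}d\lambda\le W_R(\lambda).$$
Finally, $|u-\alpha|\le2L$ everywhere. ∎

Fix $\delta\in(0,1)$, and write $\bar\Phi=1-\Phi$. We will choose $z$ large, depending only on $g$ and $\delta$. Put $p=\bar\Phi(z)$, and let $T$ be the $(1-p)$-quantile of $\hat F$ minus $z-\alpha$.

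**Step 1: Few neighbors have large inherited errors.** Call $j$ *exceptional* if $W_{z/4}(\lambda_j)>\delta/(4L)$. Let $\beta$ be the share of exceptional neighbors. By Markov's inequality, (3) and Lemma 2(iii),
$$\mathbb E\beta\le C_\delta\, e^{-z^2/2048}.$$
Set $\gamma=p/(4\bar\Phi(z-2L))$. Then $\gamma\le1/4$, and $\gamma\ge ce^{-2Lz}$ for large $z$.

We can therefore choose $z$ so large that:

- $\mathbb P(\beta>\gamma)\le\delta$ and $\mathbb P(|\nu|>z/4)\le\delta$;
- $|u(x)-\alpha|\le\delta/2$ for all $x\ge z/2-1$;
- $\bar\Phi(z+\delta)\le p/4$ and $\bar\Phi(z-\delta)\ge4p$.

**Step 2: The quantile locates the state.** Suppose $|\nu|\le z/4$ and $\beta\le\gamma$. Put $a_0=\theta+z-\alpha$. If $j$ is not exceptional, Lemma 4 gives $|u_{\lambda_j}(\nu+z\pm\delta)-\alpha|\le\delta$. By (2),
$$1-F_j(a_0+2\delta)\le p/4,\qquad 1-F_j(a_0-2\delta)\ge4p.$$
Every neighbor has $a_{j,t}\le\theta+\eta_{j,t}+L$, and so $1-F_j(a_0+2\delta)\le\bar\Phi(z-2L)$. Averaging over neighbors,
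$$1-\bar F(a_0+2\delta)\le p/2,\qquad 1-\bar F(a_0-2\delta)\ge3p.$$
If also $\xi<p/2$, the $(1-p)$-quantile of $\hat F$ is within $2\delta$ of $a_0$. That is, $|T-\theta|\le2\delta$.

By (4), $\mathbb P(\xi\ge p/2)\le\delta$ for large $k$. Hence $\mathbb P(|T-\theta|>2\delta)\le3\delta$. Since $\delta$ is arbitrary, Lemma 3 completes the proof. ∎

## C Proof of Theorem 2

### C.1 Notation and basic estimates

Appendix B applies with $\alpha=0$. For $\ell\le3$,
$$\frac{x^\ell q^{(\ell)}(x)}{g(x)}=\int\varphi(y)\,\frac{x^\ell g^{(\ell)}(x-y)}{g(x-y)}\,\frac{g(x-y)}{g(x)}\,dy.$$
The integrand is at most $C\varphi(y)\langle y\rangle^\ell e^{L|y|}$ in absolute value, and $g(x-y)/g(x)\to1$ as $|x|\to\infty$. So $q$ satisfies the same limits as $g$ in Definition 3. Differentiating $u=-q'/q$ gives
$$xu(x)\to\kappa,\qquad x^2u'(x)\to-\kappa,\qquad x^3u''(x)\to2\kappa\qquad(|x|\to\infty).\tag{5}$$

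Let $h(x)=x-u(x)$. By Lemma 1 and (5), $c\le h'\le C$. The function $u$ is real analytic, because $q$ is a positive Gaussian convolution. It vanishes at infinity and is not identically zero. In particular, it is neither periodic nor affine.

### C.2 Recovering the state from the two-parameter family

**Lemma 5.** *Let $\delta=\|F_{\theta,\nu}-F_{\theta',\nu'}\|$. If $\delta\le\delta_0:=\Phi(2)-\Phi(1)$, then $|\theta-\theta'|\le C\langle\nu\rangle^2\delta$.*

*Proof.* Fix $|z|\le1$. By (2), the $\Phi(z)$-quantile of $F_{\theta,\nu}$ is the $\Phi(z')$-quantile of $F_{\theta',\nu'}$ for some $z'$ with $|z'-z|\le\delta/\varphi(2)$. Since $h'$ is bounded,
$$|\theta-\theta'-u(\nu+z)+u(\nu'+z)|\le C\delta\qquad(|z|\le1).$$
Let $\omega$ be the oscillation (maximum minus minimum) of $z\mapsto u(\nu+z)-u(\nu'+z)$ on $[-1,1]$. Then $\omega\le2C\delta$. It suffices to prove that, for all $\nu$ and $\nu'$,
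$$|u(\nu)-u(\nu')|\le C\langle\nu\rangle^2\omega.\tag{6}$$

Suppose not. Take a sequence of pairs $(\nu,\nu')$ along which (6) fails with constants tending to infinity. Since $u$ is bounded, $\omega\to0$. Pass to a subsequence on which $\nu\to x$ and $\nu'\to x'$ in $[-\infty,\infty]$. There are four cases.

*(a) $x\ne x'$ and at least one is finite.* Reading $u(\pm\infty)=0$, the function $u(x+z)-u(x'+z)$ is constant on $[-1,1]$. By analyticity it is constant on $\mathbb R$, and by (5) the constant is zero. So $u$ is periodic or zero, a contradiction.

*(b) $x=x'$ is finite.* Then $\omega/|\nu-\nu'|$ converges to the oscillation of $u'$ on $[x-1,x+1]$. This is positive because $u$ is not affine. Since $u$ is Lipschitz, (6) holds along the tail of the sequence.

*(c) $x=x'$ is infinite.* Let $v(y)=u(y+1)-u(y)$, so $y^3v'(y)\to2\kappa$. Integrating $v'$ between $\nu$ and $\nu'$, eventually
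$$\omega\ge|v(\nu)-v(\nu')|\ge c\,|\nu^{-2}-\nu'^{-2}|\ge c\,|\nu|^{-1}|\nu^{-1}-\nu'^{-1}|.$$
Integrating $u'$ gives $|u(\nu)-u(\nu')|\le C|\nu^{-1}-\nu'^{-1}|$. So (6) holds along the tail.

*(d) $x=-x'$ is infinite.* Let $v(y)=u(y+1)-2u(y)+u(y-1)$, so $y^3v(y)\to2\kappa$. Eventually $v(\nu)$ and $v(\nu')$ have opposite signs, and
$$2\omega\ge|v(\nu)-v(\nu')|\ge c\big(|\nu|^{-3}+|\nu'|^{-3}\big)\ge\tfrac c2\,|\nu|^{-2}\big(|\nu|^{-1}+|\nu'|^{-1}\big).$$
Since $|u(\nu)-u(\nu')|\le C(|\nu|^{-1}+|\nu'|^{-1})$, again (6) holds along the tail.

Each case contradicts the choice of sequence. ∎

### C.3 Different inherited errors act as one common error

Put $M=2L+2$ and
$$w_\lambda=\int w\,d\lambda,\qquad X(\lambda)=\int w^2e^{M|w|}\,d\lambda.$$
Note that $w_\lambda^2\le X(\lambda)$. Let $\bar w$ and $\bar X$ be the averages of $w_{\lambda_j}$ and $X(\lambda_j)$ over the $k$ neighbors.

**Lemma 6.** $\|\bar F-F_{\theta,\nu-\bar w}\|\le C\langle\nu\rangle^{-2}\bar X$.

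*Proof.* Fix $\lambda$ with $X=X(\lambda)<\infty$. We first show that
$$u_\lambda(x)=u(x)-w_\lambda u'(x)+O\big(\langle x\rangle^{-2}X\big).\tag{7}$$
Let $r(w)=q(x-w)/q(x)$. Then $u_\lambda(x)-u(x)+w_\lambda u'(x)$ equals
$$\frac{\int[u(x-w)-u(x)+wu'(x)]\,r\,d\lambda\;-\;u'(x)\int(w-w_\lambda)(r-1)\,d\lambda}{\int r\,d\lambda}.$$
By (5) and Taylor's theorem, the bracket is at most $C\langle x\rangle^{-2}w^2\langle w\rangle^2$ in absolute value. We also have
$$|u'(x)|\le C\langle x\rangle^{-2},\quad r\le e^{L|w|},\quad |r-1|\le L|w|e^{L|w|},\quad \Big(\int r\,d\lambda\Big)^{-1}\le\int e^{L|w|}d\lambda.$$
Chebyshev's association inequality combines these into (7).

Now fix an action level $a$. Define $x_0$ and $x_1$ by
$$h(x_0)=a-\theta+\nu=x_1-u_\lambda(x_1).$$
Then $F_{\theta,\nu}(a)=\Phi(x_0-\nu)$ and $F_{\theta,\nu,\lambda}(a)=\Phi(x_1-\nu)$. Put $y=x_1-x_0$. We have $|y|\le2L$, so $\langle x_1\rangle$ and $\langle x_0\rangle$ are comparable. By (7),
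$$h(x_1)-h(x_0)=u_\lambda(x_1)-u(x_1)=-w_\lambda u'(x_1)+O\big(\langle x_0\rangle^{-2}X\big).$$
Since $h'\ge c$, this gives $|y|\le C\langle x_0\rangle^{-2}(\sqrt X+X)$. Squaring when $X\le1$, and using $|y|\le2L$ when $X>1$, we get $y^2\le C\langle x_0\rangle^{-2}X$.

Expanding the previous display about $x_0$ now yields
$$y=-w_\lambda\frac{u'(x_0)}{h'(x_0)}+O\big(\langle x_0\rangle^{-2}X\big).$$
Within distance $2L$ of $x_0-\nu$, both $\varphi$ and $\varphi'$ are $O(\langle x_0-\nu\rangle^{-2})$. Also $\langle\nu\rangle\le\langle x_0-\nu\rangle\langle x_0\rangle$. Expanding $\Phi$ therefore gives, uniformly in $a$,
$$F_{\theta,\nu,\lambda}(a)=F_{\theta,\nu}(a)-w_\lambda\,\frac{\varphi(x_0-\nu)\,u'(x_0)}{h'(x_0)}+O\big(\langle\nu\rangle^{-2}X(\lambda)\big).$$

The coefficient of $w_\lambda$ does not depend on $\lambda$. Average this expansion over the $\lambda_j$, and subtract the expansion for the point mass at $\bar w$. That point mass generates $F_{\theta,\nu-\bar w}$, and its value of $X$ is at most $\bar X$ by Jensen's inequality. The linear terms cancel. ∎

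### C.4 Large errors are rare

Let $d=\min_jd_j$. Each agent now uses all of her $k\ge d$ neighbors.

**Lemma 7.** *For each $\epsilon>0$ there is $C_\epsilon$ such that $\bar\lambda_{i,t}(|w|>\epsilon)\le C_\epsilon/d^2$ for all $i,t$.*

*Proof.* By (1), $|\bar a-\theta|\le L+|\bar\eta|$. Put $R=2L+2$. Lemma 2(i) with $T=\bar a$ gives $\bar\lambda_{j,t}(|w|>R)\le4e^{-d/2}$ for every agent. By (3), $\mathbb EW_R(\lambda_{j,t})\le Ce^{-d/4}$.

Let $\delta=\min(\epsilon/4,1)$. Choose $x_\delta$ so that $|u(x)|\le\delta/2$ when $|x|\ge x_\delta$, and choose $Z>2(x_\delta+R+1)$. For $z\in\{-Z,0,Z\}$, let $T_z$ be the $\Phi(z)$-quantile of $\hat F$ minus $z$. Let $T$ be the median of these three estimates.

Whatever $\nu$ is, at least two of the three values of $z$ satisfy $|\nu+z|\ge x_\delta+R+1$. For such a $z$, and any $j$ with $W_R(\lambda_j)\le\delta/(4L)$, Lemma 4 and (2) give
$$F_j(\theta+z-2\delta)\le\Phi(z-\delta),\qquad F_j(\theta+z+2\delta)\ge\Phi(z+\delta).$$
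Let $\beta$ be the share of neighbors with $W_R(\lambda_j)>\delta/(4L)$. Choose $\gamma>0$ less than half of each of the six numbers $|\Phi(z\pm\delta)-\Phi(z)|$. If $\beta\le\gamma$ and $\xi\le\gamma$, then two of the $T_z$ are within $2\delta$ of $\theta$, and so is their median $T$.

By Markov's inequality and (4), this fails with probability at most $C_\epsilon(e^{-d/4}+d^{-2})$. Lemma 2(i) finishes the proof. ∎

### C.5 The upper bound

Let $A=\sup_{i,t}\int w^2\,d\bar\lambda_{i,t}$, which is finite by Lemma 2(iii). For $\epsilon\le1$, split the integral below at $|w|=\epsilon$. By (3) and Lemma 7,
$$\mathbb E\bar X^2\le\max_j\int w^4e^{2M|w|}\,d\bar\lambda_{j,t}\le e^{2M}\epsilon^2A+C_\epsilon/d.\tag{8}$$

Let $(\hat\theta,\hat\nu)$ minimize $\|\hat F-F_{\theta',\nu'}\|$ up to an error $k^{-1/2}$. For measurability, take the first such pair in an enumeration of $\mathbb Q^2$. Put $Y=\xi+k^{-1/2}$. By Lemma 6,
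$$\|F_{\hat\theta,\hat\nu}-F_{\theta,\nu-\bar w}\|\le2Y+C\langle\nu\rangle^{-2}\bar X.\tag{9}$$
Let $T$ be the point nearest to $\hat\theta$ in the interval $[\bar a-L-1,\bar a+L+1]$. We claim that
$$|T-\theta|\le C\big(\langle\nu\rangle^2Y+\bar X+|\bar\eta|\big).\tag{10}$$

First suppose $Y+\bar X+|\bar\eta|\le c_0$, where $c_0\le1$ is small enough that the right side of (9) is at most $\delta_0$. Then $|\bar w|\le1$, and $\theta$ lies in the interval, so $|T-\theta|\le|\hat\theta-\theta|$. Lemma 5 and (9) give (10).

Otherwise $Y+\bar X+|\bar\eta|>c_0$. Then the bound $|T-\theta|\le2L+1+|\bar\eta|$ gives (10).

Square (10), and use (4), (8) and $\mathbb E\langle\nu\rangle^4<\infty$. For every agent,
$$\mathbb E(T-\theta)^2\le C_1\epsilon^2A+C_\epsilon/d,$$
where $C_1$ does not depend on $\epsilon$. Lemma 2(ii) gives $A\le2C_1\epsilon^2A+2C_\epsilon/d$. Choosing $\epsilon$ with $2C_1\epsilon^2\le1/2$ yields $A\le C/d$. Hence $\mathbb E(T-\theta)^2\le C/d$, and Lemma 3 gives $\Gamma_{i,t+1}\le C/d$.

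### C.6 The lower bound

Let $\mathcal O$ be generated by $\mathcal F_{t-1}$, the signals $(s_{j,t})_{j\in N_i}$, and $s=s_{i,t+1}$. Whatever rules are used, $a_{i,t+1}$ is $\mathcal O$-measurable. Given $\mathcal F_{t-1}$, the joint density of $\nu_t$ and these signals is
$$g(\nu_t)\prod_{j\in N_i}\varphi(s_{j,t}-\theta_t)\;q(s-\rho\theta_t),\qquad\text{where }\theta_t=\rho\theta_{t-1}+\nu_t.$$
Put $x=s-\rho\theta_t=\nu_{t+1}+\eta_{i,t+1}$. The logarithmic derivative of this density in $\nu_t$ is
$$S=\frac{g'(\nu_t)}{g(\nu_t)}+\sum_{j\in N_i}\eta_{j,t}+\rho\,u(x).$$
Its three terms are independent with mean zero, so $\mathbb ES^2\le d_i+2L^2$. Integrating the derivative of the density over $\nu_t$ shows that $\mathbb E[S\mid\mathcal O]=0$.

Since $a_{i,t+1}-a^*_{i,t+1}=(a_{i,t+1}-s)+u(x)$, we get
$$\mathbb E\big[S\,(a_{i,t+1}-a^*_{i,t+1})\big]=\rho\,\mathbb Eu(x)^2\ne0.$$
By Cauchy–Schwarz,
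$$\Gamma_{i,t+1}\ge\frac{\rho^2\big(\mathbb Eu(x)^2\big)^2}{d_i+2L^2}\ge\frac c{d_i}.\qquad∎$$

## D Remaining proofs

### D.1 Proof of Theorem 3

The $k$ neighbors have the same social information, and so a common inherited error $\lambda$. Thus $\bar F=F_{\theta,\nu,\lambda}$.

Fix $\delta>0$. Let $\mathcal K$ be the set of triples $(\theta,\nu,\lambda)$ with $|\theta|\le B$, $|\nu|\le B$ and $\int e^{w^2/64}d\lambda\le B$. By Lemma 2(iii), we can choose $B$ so that the true triple lies in $\mathcal K$ with probability at least $1-\delta/2$.

With the weak topology on $\lambda$, the set $\mathcal K$ is compact. Since $q$ and $q'$ are bounded and uniformly continuous, $u_\lambda(x)$ is jointly continuous in $(\lambda,x)$. So $F_{\theta,\nu,\lambda}$ depends weakly continuously on the triple. These distribution functions are continuous, so the dependence is also continuous in the sup norm.

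**Identification.** Suppose two triples in $\mathcal K$ give the same distribution, and put $\Delta=\theta-\theta'$. By (2), $u_\lambda(\nu+z)-u_{\lambda'}(\nu'+z)=\Delta$ for all $z$. Integrating,
$$q_\lambda(\nu+z)=C\,e^{-\Delta z}\,q_{\lambda'}(\nu'+z).$$
Let $K(b)=\log\mathbb Ee^{b\nu_t}\in(-\infty,\infty]$. Multiply the display by $e^{bz}$, integrate over $z$, and take logarithms:
$$K(b)+\Lambda_1(b)=\log C+K(b-\Delta)+\Lambda_2(b-\Delta).$$
Here $\Lambda_1(b)=b^2/2-b\nu+\log\int e^{bw}d\lambda$, and $\Lambda_2$ is the same expression for $(\nu',\lambda')$. Both are $O(1+b^2)$ in absolute value: use $bw\le w^2/64+16b^2$ for the upper bound and Jensen's inequality for the lower.

Suppose $\Delta\ne0$. Induction from $K(0)=0$ gives $|K(\ell\Delta)|\le C(1+|\ell|^3)$ for all integers $\ell$. By convexity, $K(b)\le C(1+|b|^3)$ for all $b$. Chernoff's bound then gives $\mathbb P(|\nu_t|>x)\le Ce^{-cx^{3/2}}$, contradicting the hypothesis. Hence $\theta=\theta'$.

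**Estimation.** By compactness there is $\gamma>0$ such that triples in $\mathcal K$ whose distributions are within $3\gamma$ have states within $\delta$. Choose finitely many triples in $\mathcal K$ whose distributions form a $\gamma$-net for all those generated by $\mathcal K$. Let $T$ be the state coordinate of the one whose distribution is nearest to $\hat F$.

If the true triple is in $\mathcal K$ and $\xi\le\gamma$, then $|T-\theta|\le\delta$. By (4), this has probability at least $1-\delta$ for large $k$. Apply Lemma 3. ∎

### D.2 Proof of Corollary 2

Suppose $g$ is not normal, so its Lévy measure $\Pi$ is nonzero. By the Lévy–Khintchine formula, $K(b)$ is a polynomial of degree at most two plus $\int(e^{bx}-1-bx)\,\Pi(dx)$. So in at least one direction $K$ is eventually infinite or grows at least exponentially. If $\mathbb E\exp(c|\nu_t|^{3/2})$ were finite for some $c>0$, Young's inequality would give $K(b)\le C(1+|b|^3)$. Thus Theorem 3 applies.

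Now suppose $g$ is normal with variance $\tau^2$ and, without loss, mean zero. Let $\Sigma=\operatorname{Var}\theta_t$. Suppose the common social belief about $\theta_{t-1}$ is normal with variance $v\in[0,\Sigma]$. Put
$$P=\tau^2+\rho^2v,\qquad w=P/(P+1),\qquad r=\mathbb E[\theta_t\mid\mathcal I_{i,t}].$$
Then $a_{i,t}=r+w(s_{i,t}-r)$, and $r$ has variance $\Sigma-P$ and is independent of $\theta_t-r$. The average action is a sufficient statistic for the next generation. Its social belief therefore has variance
$$f_n(v)=\operatorname{Var}(\theta_t\mid\bar a)\;\ge\;\operatorname{Var}\big(\theta_t\mid r+w(\theta_t-r)\big)=\frac{(\Sigma-P)\,P\,(1-w)^2}{\Sigma-P+w^2P}.$$

The continuous map $f_n$ has a fixed point $v_n\in[0,\Sigma]$. At a fixed point the joint normal law of $(\theta_t,r)$ is invariant, which defines a stationary equilibrium. The lower bound above is continuous, independent of $n$, and positive at $v=0$. So $\inf_nv_n>0$. The equilibrium loss $P/(P+1)$ therefore stays bounded away from the benchmark loss $\tau^2/(\tau^2+1)$. ∎

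### D.3 Proof of Proposition 1

Let $\pi$ be the stationary law of the state. Let $\mathcal Q$ be the set of laws of tuples $(\theta,(\mu_i)_{i\in N})$, where $\theta\sim\pi$ and each $\mu_i$ is a random probability measure with $\mathbb E\mu_i=\pi$. This set is nonempty, convex, weakly closed and tight, and hence compact.

For a belief $\mu$, put
$$p_\mu(s)=\int q(s-\rho y)\,\mu(dy),\qquad H(\mu,s)=s+p_\mu'(s)/p_\mu(s).$$
Given $Q\in\mathcal Q$, draw a tuple from $Q$ and draw fresh shocks. Set $\theta'=\rho\theta+\nu$ and $a_i=H(\mu_i,\theta'+\eta_i)$. Let $P_Q$ be the law of $(\theta',a)$. Let $\mu_i'$ be the conditional law of $\theta'$ given $(a_j)_{j\in N_i}$. Define $\Psi(Q)\in\mathcal Q$ as the law of $(\theta',(\mu_i')_{i\in N})$.

**Continuity.** The functions $H$ and $\partial_sH$ are jointly continuous, and $\partial_sH>0$. So if $\mu^\ell\to\mu$ weakly, the density of $H(\mu^\ell,\theta'+\eta)$ converges to that of $H(\mu,\theta'+\eta)$ on the range of $H(\mu,\cdot)$, for each $\theta'$. By Scheffé's lemma it converges in $L^1$. Translation of $g$ is also continuous in $L^1$. Hence the law of $(\theta',a)$ given the tuple is continuous in the tuple, in total variation.

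By Skorokhod's representation theorem, weak convergence $Q^\ell\to Q$ then implies $P_{Q^\ell}\to P_Q$ in total variation. The expected total variation distance between the corresponding posteriors is at most twice the distance between these joint laws. So the posteriors converge in probability, and $\Psi(Q^\ell)\to\Psi(Q)$.

**Fixed point.** The Schauder–Tychonoff theorem gives $Q$ with $\Psi(Q)=Q$. Let each agent form the belief $\mu_i'$ from her neighbors' last actions, as under $P_Q$, and play $H(\mu_i',s_{i,t})$. Since $\Psi(Q)=Q$, the law $P_Q$ is invariant for the resulting Markov chain of states and actions.

In the two-sided stationary version of this chain, each $\mu_i'$ is the true conditional law of the previous state. By Tweedie's formula, each action is then the posterior mean of the current state. This is a stationary equilibrium. ∎
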